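# NATURAL SPLINE DENSITY ESTIMATION AT MULTIVARIATE ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a density estimate proposed by Wahba and written down, without an error analysis, in the last section of Kuhn's report [1]. For $n$ observations in $[0,1]^d$, $d\ge2$, it is formed in three steps.

(a) Sort the observations by the values that the empirical distribution function takes at them. Break ties at random or by distance from the origin.

(b) Keep every $k$th observation and the upper corner of the cube. This gives $\ell=(n+1)/k$ knots.

(c) Interpolate the empirical distribution function at the knots by the function of least norm in a tensor product Sobolev space of order $s+1$. Differentiate once in each variable to obtain $\hat f$. Kuhn's case is $d=2$, $s=1$.

Suppose that the density $f$ is bounded away from zero and infinity and has square integrable mixed derivatives up to order $s$ in each variable. Suppose also that $k$ exceeds a certain power of $\log n$. We prove that for large $n$, with probability at least $1-1/\log n$,

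$$\int(\hat f-f)^2\le(\log n)^C\,(\ell^{-2s}+\ell/n).$$

Thus in every fixed dimension the estimate attains the minimax rate $n^{-2s/(2s+1)}$ up to logarithmic factors. Interpolation on an equally spaced grid cannot do better than $n^{-2s/(2s+d)}$.

We also bound the uniform error and the condition number of the linear system. If the knots and the interpolated values come from independent samples, a suitable $\ell$ makes the uniform error minimax up to logarithmic factors.

## Introduction

There are five sections and an appendix. The first section defines the estimate. The second proves a Markov property for the multivariate order statistics and uses it to bound their spacings and their conditional laws. The third shows that spline interpolation at these knots is accurate and stable. The error bounds, Theorems 4.1 to 4.3, are in the fourth section. The fifth gives lower bounds for equally spaced knots. Two inequalities for functions on the cube are proved in the appendix.

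Spline interpolation of the empirical distribution function goes back to Boneva, Kendall and Stefanov [2]. Wahba analyzed it in one variable, with equally spaced knots [3] and with order statistics as knots [4]. Kuhn [1] obtained the pointwise mean square error $O(n^{-1/3})$ on a bivariate grid. He then described the estimate studied here, in his equation (5.7), and warned that its matrix might be ill conditioned. To my knowledge, not even its consistency has been proved. The difficulty is that the knots have no product structure, depend on one another, and depend on the values being interpolated.

The ordering in (a) has since been studied under Kendall's name. Genest and Rivest [5] and Barbe, Genest, Ghoudi and Rémillard [6] treat the empirical distribution of the values by which we sort. Garcin, Guégan and Hassani [7] treat the corresponding quantile sets. We need instead the positions of individual order statistics on these sets.

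Rates whose power of $n$ does not depend on $d$ are known under mixed smoothness for other estimates, such as wavelet selection [8] and regularized kernel fitting [9]. The new fact here is that unregularized interpolation at order statistics attains such a rate.

Several ideas in the proof come from elsewhere. For independent knots, bounds like Prop. 3.3 follow from Krieg and Ullrich [10]. The passage from smooth to rough functions in Theorem 3.1(c) follows the plan of Narcowich, Ward and Wendland [11] for radial kernels. For product kernels on sparse grids see [12]. Prop. 2.1 is an instance of the stopping set principle for Poisson processes [13], and Prop. 3.3 uses Tropp's matrix supermartingale [14].

The powers of $\log n$ below depend on $d$ and $s$ and are not optimized. I have not determined the best uniform rate when one sample supplies both the knots and the values. Kuhn's conjectures about a different scheme, based on vertical strips, are not treated.

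## The Reproducing Kernel Estimate

Fix integers $d\ge2$, $s\ge1$ and a number $b>1$. Let $Z_1,\dots,Z_n$ be independent with law $P$, distribution function $F$ and density $f$ on $[0,1]^d$, where

$$1/b\le f\le b. \tag{1.1}$$

Inequalities between points are coordinatewise. Put $N(z)=\#\{i:Z_i\le z\}$ and $F_n=N/n$. We call $N(Z_i)$ the *count* of $Z_i$.

Give the observations independent uniform marks $\zeta_i$. Fix a function $\tau$ such that $\tau(Z_i,\zeta_i)$ has a continuous distribution. The two rules in [1] are $\tau=\zeta$ and $\tau=|z|$. Sort the observations lexicographically by $(N(Z_i),\tau(Z_i,\zeta_i))$ to obtain $Z_{(1)},\dots,Z_{(n)}$, and put $M_r=N(Z_{(r)})$.

We assume

$$n+1=k\ell,\qquad \ell\ge2,\qquad k\ge(\log n)^A, \tag{1.2}$$

where $A$ is a sufficiently large constant. The divisibility, also assumed in [1], can be arranged by discarding fewer than $\ell$ observations. The knots are

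$$X_j=Z_{(jk)}\quad(1\le j<\ell),\qquad X_\ell=(1,\dots,1).$$

Let $D=\partial_1\cdots\partial_d$. Let $H^1$ consist of the functions $g(x)=\int_{[0,x]}\psi$ with $\psi\in L_2$. Let $H\subset H^1$ consist of those with $\partial^\alpha g\in L_2$ whenever $\max_i\alpha_i\le s+1$. Give $H$ any fixed Hilbert norm equivalent to $(\sum_\alpha\int(\partial^\alpha g)^2)^{1/2}$. Kuhn's norm, the tensor square of $h(1)^2+\int(h'')^2$, is an example. Write

$$\|g\|_0=\|g\|_{L_2},\qquad \|g\|_1=\|Dg\|_{L_2},\qquad \|g\|_*=\|g\|_1+\ell^{-s}\|g\|_H .$$

Let $K$ be the reproducing kernel of $H$. The function of least norm with values $v=(v_j)$ at the knots is

$$Iv=\sum_j a_jK(X_j,\cdot),\qquad [a_j]=[K(X_i,X_j)]^{-1}v. \tag{1.3}$$

For a function $g$, we write $Ig$ for the interpolant of its values. On $H$ this is an orthogonal projection. The estimate is

$$\hat F=I\Big(\frac{N(X_1)}{n+1},\dots,\frac{N(X_{\ell-1})}{n+1},1\Big),\qquad \hat f=D\hat F. \tag{1.4}$$

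**Notation** Assumptions (1.1) and (1.2) are in force through the fourth section, and $n$ is sufficiently large. The constants $c$, $C$, $A$, those implied by $\asymp$ and $O(\cdot)$, and the threshold for $n$ depend only on $d,s,b$ and the norm of $H$. The letter $L$ denotes a factor $(\log n)^C$ which may change at each occurrence and does not depend on $A$. Numbered factors $L_1,L_2,\dots$ are fixed. A box is a product of intervals, $|R|$ is the volume of $R$, and $\langle z\rangle$ is the product of the coordinates of $z$.

For a vector $\nu$ of positive integers put $\omega_i=(\nu_i-\frac12)\pi$ and

$$e_\nu(x)=\prod_i\sqrt2\sin\omega_ix_i,\qquad \tilde e_\nu(x)=\prod_i\sqrt2\cos\omega_ix_i,\qquad\lambda_\nu=\prod_i\omega_i .$$

Both systems are orthonormal bases of $L_2$, and $De_\nu=\lambda_\nu\tilde e_\nu$. If $g=\sum g_\nu e_\nu\in H^1$, then $\|g\|_1^2=\sum\lambda_\nu^2g_\nu^2$. If only terms with $\lambda_\nu\le\ell$ occur, then $\|g\|_*\le C\|g\|_1$, because each derivative of the series is again an orthogonal series. The elementary bound $\#\{\nu:\lambda_\nu\le t\}\le Ct\log^{d-1}(2t)$ gives, for $1\le t\le n^4$,

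$$\sum_{\lambda_\nu\le t}1\le Lt,\qquad\sum_{\lambda_\nu\le t}\lambda_\nu^{-1}\le L,\qquad\sum_{\lambda_\nu>t}\lambda_\nu^{-2}\le L/t. \tag{1.5}$$

The next two lemmas are of a standard kind and are proved in the appendix.

**Lemma 1.1** For $g\in H$,

$$\|g\|_1^{s+1}\le C\|g\|_0^s\|g\|_H,\qquad \|Dg\|_\infty\le L\ell^{1/2}\|g\|_*,\qquad |Dg(x)-Dg(x')|\le C|x-x'|^{1/4}\|g\|_H .$$

**Lemma 1.2** If every box $R$ contains at most $L(1+\ell|R|)$ knots, then for $g\in H^1$,

$$\frac1\ell\sum_jg(X_j)^2\le L\big(\|g\|_0^2+\ell^{-2}\|g\|_1^2\big).$$

## Distribution of the Order Statistics

The aim of this section is Prop. 2.2. It says that, given the observations of somewhat lower rank, a knot has a substantial chance of falling anywhere in a thin band of level sets of $N$.

Let $\Lambda=\lceil C_0\log n\rceil$. Call a sample of size $n$ *regular* if it lies in the open cube, no two of its points share a coordinate, and

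$$\#E\le2nP(E)+\Lambda,\qquad nP(E)\le2\,\#E+\Lambda \tag{2.1}$$

whenever $E$ is a box or a difference of two boxes. Here $\#E$ is the number of observations in $E$. These sets form a Vapnik–Chervonenkis class. By the relative deviation inequalities ([15], Theorem 5.1), we can choose $C_0$ so that the sample is regular with probability at least $1-n^{-3}$.

We first record some properties of regular samples. By (1.1) and (2.1), for $w\le z$,

$$N(z)-N(w)\le Cn(\langle z\rangle-\langle w\rangle)+\Lambda,\qquad n(\langle z\rangle-\langle w\rangle)\le C(N(z)-N(w)+\Lambda). \tag{2.2}$$

A *corner cube* of side $t$ is $[1-t,1]^d\cap[0,1]^d$. Put $\sigma(m)=1-m/n$ and $\kappa(m)=\sigma(m)^{d-1}$. Taking $z=(1,\dots,1)$ in (2.2) shows that, if $n-m\ge4\Lambda$,

$$\begin{aligned}&\{N\ge m\}\text{ lies in the corner cube of side }C\sigma(m),\\ &N\ge(n+m)/2\text{ on the corner cube of side }c\,\sigma(m).\end{aligned} \tag{2.3}$$

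Write $z=(x,y)$, where $x$ is the first coordinate. On the *line* obtained by fixing $y$, the function $N$ increases from zero by unit steps. For integers $0\le\alpha<\beta$ define the *band* $B(\alpha,\beta)=\{\alpha\le N<\beta\}$. By (2.2), it meets the line in an interval whose length is

$$\begin{aligned}&\text{at most }\ \frac{C(\beta-\alpha+\Lambda)}{n\langle y\rangle},\\ &\text{at least }\ \frac{c(\beta-\alpha)}{n\langle y\rangle}\quad\text{if }\beta-\alpha\ge2\Lambda\text{ and }N(1,y)\ge\beta.\end{aligned} \tag{2.4}$$

Let $R=[u,v]$ be a box in the cube, and put $\rho_i=1-u_i/v_i$. The length above is also at most one. Moreover $\min(n,1/\langle y\rangle)\le\prod_i\min(n,1/y_i)$ and $\int_{u_i}^{v_i}\min(n,1/t)\,dt\le C\rho_i\log n$. Integration over $y$ therefore gives

$$n\,|B(\alpha,\beta)\cap R|\le C(\beta-\alpha+\Lambda)(\log n)^{d-1}\rho_2\cdots\rho_d. \tag{2.5}$$

Any other coordinate can play the part of the first.

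**Lemma 2.1** For a regular sample, $r/L\le M_r\le r$. If $n-r\ge4\Lambda$, then $\sigma(M_r)^d\asymp1-r/n$.

**Proof** The observations below $Z_{(r)}$ precede it, so $M_r\le r$. By (2.2), the first $r$ observations satisfy $\langle z\rangle\le\epsilon=\min(1,C(M_r+\Lambda)/n)$. Increase the coordinates of such a point until their product is $\epsilon$, and round them up to powers of two. This covers these observations by $L$ boxes of volume at most $2^d\epsilon$. Hence $r\le LM_r$ by (2.1).

Let $\sigma=\sigma(M_r)$. By (2.2), the last $n-r$ observations lie in the corner cube of side $C(\sigma+\Lambda/n)$. So $n-r\le Cn\sigma^d+2\Lambda$, which gives $n\sigma^d\ge c(n-r)$. In particular $n\sigma\ge c\sqrt n$, and (2.3) applies. The corner cube of side $c\sigma$ then contains at most $n-r$ observations, and (2.1) gives $n\sigma^d\le C(n-r)$. QED

Let $\eta$ be the set of marked observations. Let $\eta_m$ consist of those with count at most $m$; we call these *exposed* at level $m$. Let $N_m(z)$ be the number of exposed observations that are $\le z$. If the observations $\le z$ are listed by first coordinate, the first $m$ of them are exposed. Therefore

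$$\min(N,m)\le N_m\le N,\qquad U_m:=\{N_m\ge m\}=\{N\ge m\}. \tag{2.6}$$

We shall also use the *Poisson model*, in which $\eta$ is a marked Poisson process of intensity $nP$. Conditioning on $n$ points recovers the sample and multiplies probabilities by at most $3\sqrt n$. We use Mecke's formula ([16], Theorem 4.4): the expectation of a sum over $p$-tuples of distinct points equals the integral, against the $p$-fold intensity, of the expected summand after the $p$ points have been added to the process.

**Prop. 2.1** In the Poisson model, given $\eta_m$, the unexposed points form a marked Poisson process of intensity $nP$ restricted to $U_m$. The same holds when $m$ is a stopping time for the increasing $\sigma$-fields generated by $\eta_1,\eta_2,\dots$, on the event that it is finite.

**Proof** For a finite set $\xi$, let $N_\xi(z)$ count its points $\le z$, and put $U(\xi)=\{N_\xi\ge m\}$. A subset $\xi$ of $\eta$ equals $\eta_m$ if and only if

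(i) $N_\xi\le m$ on $\xi$, and

(ii) $\eta\setminus\xi\subset U(\xi)$.

Necessity follows from (2.6). Conversely, (ii) gives every point outside $\xi$ a count above $m$. No point $z$ of $\xi$ lies above such a point, since then $N_\xi(z)\ge m+1$. So $N=N_\xi\le m$ on $\xi$.

Sum over the subsets $\xi$ and apply Mecke's formula. With marks suppressed, for nonnegative $\phi$ and $\psi$,

$$E\,\phi(\eta_m)\psi(\eta\setminus\eta_m)=\sum_p\frac1{p!}\int\phi(\xi)\,1_{\rm(i)}(\xi)\,E\big[\psi(\eta);\,\eta\subset U(\xi)\big]\,(nP)^p(d\xi).$$

A Poisson process conditioned to lie in $U(\xi)$ is a Poisson process on $U(\xi)$. This proves the first statement. For a stopping time, split according to its value. QED

Put $Q=\lceil\log n\rceil^{2d+8}$. Call a level $m<n$ *central* if $m\,\sigma(m)^d\ge Q^6$. For central $m$ let

$$\Delta=\lfloor Q^2/\kappa(m)\rfloor,\qquad V_m=\{m\le N_m<m+\Delta\}.$$

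Then $\Delta\le Q^{-4}\min(m,n-m)$. Part (a) of the next lemma says that points of nearly equal count are rarely comparable. This depends on $d\ge2$.

**Lemma 2.2** For a regular sample and central $m$, we have $N\le N_m+2\Lambda$ on $V_m$, and

(a) $nP\{w\in V_m:w\le z\text{ or }w\ge z\}\le CQ^{-2}$ for $z\in V_m$;

(b) $nP\{N_m=i\}\le\kappa(m)(\log n)^{d+1}$ for $m\le i<m+\Delta$;

(c) $nP\{m\le N_m<m+i\}\ge c\,\kappa(m)\,i$ for $2\Lambda\le i\le\Delta$.

**Proof** Let $V'=\{m\le N\le m+2\Delta\}$, and let $w,z\in V'$ be comparable. By (2.2), $n\langle z\rangle\asymp m$ and $n|\langle z\rangle-\langle w\rangle|\le C\Delta$. The ratios $w_i/z_i$ are all on the same side of one, so $|w_i/z_i-1|\le C\Delta/m$. Thus $w$ lies in a box about $z$ whose $nP$ measure is at most

$$Cm(\Delta/m)^d\le CQ^{2d}\big(m\,\sigma(m)^d\big)^{1-d}\le CQ^{-2}.$$

This box contains at most $2\Lambda$ observations, including all unexposed ones below $z$. Hence $N\le N_m+2\Lambda$ on $V'$.

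If $N(z)>m+2\Delta$, move down the line through $z$ to a point where $N=m+2\Delta$. This gives $N_m(z)\ge m+\Delta$. Hence $V_m\subset V'$, which proves the first assertion and (a).

The set in (b) lies in $B(i,i+2\Lambda+1)$. Apply (2.5) to the corner cube of side $C\sigma(m)$.

The set in (c) contains $B(m,m+i)$. Apply the lower bound in (2.4) to the lines through the corner cube of side $c\sigma(m)$, using (2.3). QED

Let $\mathcal A_m$ be the event that (a), (b) and (c) hold. It is determined by $\eta_m$, and it makes sense in the Poisson model. Put

$$\kappa_j=(1-j/\ell)^{1-1/d}\quad(0\le j<\ell),\qquad L_1=(\log n)^{d+4}.$$

Consecutive values of $\kappa_j$ have bounded ratios. Call a regular sample *good* if, for $1\le j<\ell$ and all integers $r<r'$ within $2k/3$ of $jk$,

$$\frac{r'-r}{L_1}-1\le\kappa_j(M_{r'}-M_r)\le L_1(r'-r). \tag{2.7}$$

**Lemma 2.3** The sample is good with probability $1-O(n^{-2})$.

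**Proof** For central $m$ put $i(m)=\lceil(\log n)^2/\kappa(m)\rceil$. In the Poisson model consider the unexposed points in $\{m\le N_m<m+i(m)\}$. On $\mathcal A_m$ their number is conditionally Poisson, with mean between $c(\log n)^2$ and $2(\log n)^{d+3}$. It lies between $1$ and $L_1$ except with probability $n^{-5}$. Take a union over $m$ and condition on having $n$ points.

An unexposed point satisfies $N\ge N_m+1$. Together with Lemma 2.2, this gives the following with probability $1-O(n^{-2})$. The sample is regular, and for every central $m$,

- at most $L_1$ observations have counts in $(m,m+i(m)]$;
- at least one observation has its count in $(m,m+2i(m)]$.

By Lemma 2.1, every $m\in[M_r-1,M_{r'}]$ satisfies

$$\kappa(m)\asymp\kappa_j,\qquad m\,\sigma(m)^d\ge jk(1-j/\ell)/L\ge k/L. \tag{2.8}$$

For large $A$ these levels are central. The second property gives $M_{t+1}-M_t\le2i(M_t)$ for $r\le t<r'$, and hence the upper bound in (2.7). For the lower bound, cover $(M_r-1,M_{r'}]$ by successive intervals $(m,m+i(m)]$. At most $1+\kappa_j(M_{r'}-M_r)$ are needed. QED

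For a good sample and $1\le j<\ell$, let $\mathcal L_j$ be the set of integers within $Q^3/\kappa_j$ of $M_{jk}$. Call $S_j=\{z:N(z)\in\mathcal L_j\}$ the $j$th *shell*. For large $A$, (2.8) gives $Q^3/\kappa_j\le\frac12\min(M_{jk},n-M_{jk})$. By Lemma 2.1, (2.2) and (2.3),

$$S_j\text{ lies in the corner cube of side }C(1-j/\ell)^{1/d},\qquad\langle z\rangle\ge\frac j{L\ell}\ \text{ on }S_j. \tag{2.9}$$

By (2.7), again for large $A$,

$$\frac k{L\kappa_j}\le m'-m\le\frac{Lk}{\kappa_j}\qquad(m\in\mathcal L_j,\ m'\in\mathcal L_{j+1}). \tag{2.10}$$

In the Poisson model let $\mathcal G_j$ be the $\sigma$-field at the stopping level $m_j=M_{jk-2Q}$, which is infinite if there are too few points. Let $\mathcal G_\ell$ be the full $\sigma$-field. These $\sigma$-fields increase, and $X_j$ is $\mathcal G_{j+1}$-measurable. Let $\mu_j$ be the conditional law of $X_j$ given $\mathcal G_j$. Its mass may be less than one, since in this model $X_j$ may fail to exist.

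**Prop. 2.2** Almost surely on the event that $\eta$ is a good sample of size $n$, there are $\alpha_j,\beta_j\in\mathcal L_j$, for $1\le j<\ell$, such that $\beta_j-\alpha_j\ge2\Lambda/\kappa_j$ and

$$\mu_j(dz)\ge(n/L)\,dz\quad\text{on }B(\alpha_j,\beta_j).$$

**Proof** Put $m=m_j$ and $q=jk-\#\eta_m$. On a good sample, $m$ is central, $\mathcal A_m$ holds, and $Q\le q\le2Q$ by (2.7). These three conditions are $\mathcal G_j$-measurable. We assume them and use Prop. 2.1.

Give each marked point $(z,\zeta)$ of $U_m$ the provisional key $(N_m(z),\tau(z,\zeta))$. Let $\gamma(z,\zeta)$ be the intensity of the set of marked points of $U_m$ with smaller key.

Add a point $(z,\zeta)$ with $z\in V_m$ to the unexposed process. Suppose that exactly $q-1$ unexposed points have smaller key. Suppose also that none of these, nor the added point, is comparable with another unexposed point in $V_m$. Then $N=N_m+1$ at these $q$ points, while $N\ge N_m+1$ at all other unexposed points. So the added point has rank $jk$.

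By (a) and Mecke's formula, the second supposition fails with probability at most $C(1+\gamma)Q^{-2}$. By Mecke's formula again, the density of the marked knot with respect to the intensity is, on $V_m$, at least

$$e^{-\gamma}\frac{\gamma^{q-1}}{(q-1)!}-C(1+\gamma)Q^{-2}.$$

By Stirling's formula this is at least $cQ^{-1/2}$ when $q\le\gamma\le q+\sqrt Q$.

Let $\Gamma(i)=nP\{m\le N_m<i\}$, so that $\Gamma(i)\le\gamma\le\Gamma(i+1)$ on $\{N_m=i\}$. By (c), $\Gamma(m+\Delta)>3Q$. Let $i_0$ be least with $\Gamma(i_0)\ge q$, and put $i_1=i_0+\lceil(\log n)^2/\kappa(m)\rceil$. By (b),

$$\Gamma(\min(i_1,m+\Delta))\le q+3(\log n)^{d+3}\le q+\sqrt Q.$$

Hence $i_1<m+\Delta$, and $\mu_j(dz)\ge(n/L)\,dz$ on $\{i_0\le N_m<i_1\}$.

On a good sample this set contains $B(i_0+2\Lambda,i_1)$, by Lemma 2.2. This band has the required width. Its endpoints belong to $\mathcal L_j$, because $\Delta\le CQ^2/\kappa_j$ and $0\le M_{jk}-m\le2QL_1/\kappa_j$. QED

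## Spline Interpolation at the Order Statistics

We now prove that the knots are not crowded, that each can be isolated in a box of nearly the natural volume, and that a function vanishing at all of them is small. Theorem 3.1 combines these facts. The first lemma takes the place of independence.

**Lemma 3.1** Let $p\le\log n+3$. For nonnegative functions $\Phi_{j_1\dots j_p}$,

$$E\Big[\sum\Phi_{j_1\dots j_p}(X_{j_1},\dots,X_{j_p});\ \text{good}\Big]\le(bn)^p\sup\sum\int_{S_{j_1}\times\dots\times S_{j_p}}\Phi_{j_1\dots j_p}.$$

The sums are over distinct indices less than $\ell$, and the supremum is over good samples.

**Proof** By exchangeability, the left side is at most

$$n^pE\Big[\sum\Phi_{j_1\dots j_p}(Z_1,\dots,Z_p)\,1\{Z_t=X_{j_t}\text{ for }t\le p\};\ \text{good}\Big].$$

Fix $Z_{p+1},\dots,Z_n$. If they have no completion to a good sample, they contribute nothing. Otherwise fix one good completion and mark its quantities with a star.

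Any other completion satisfies $|N-N^*|\le p$ everywhere. Since the two samples share $n-p$ points, we also have $M^*_{r-p}-p\le M_r\le M^*_{r+p}+p$. By (2.7),

$$|N^*(X_j)-M^*_{jk}|\le2p+L_1p/\kappa_j,$$

so $X_j\in S_j^*$. Now integrate over $Z_1,\dots,Z_p$, using $f\le b$. QED

**Lemma 3.2** For a good sample, $n|S_j|\le L$. If a box $R$ meets at least two shells, then $n\sum_j|S_j\cap R|\le L\ell|R|$.

**Proof** We may take $R=[u,v]$ inside the cube, with $\rho_1$ the largest of the $\rho_i$. By (2.5),

$$n|S_j\cap R|\le L\rho_2\cdots\rho_d/\kappa_j.$$

Applied to the corner cube in (2.9), this gives the first assertion.

If $R$ meets two shells, (2.10) gives $N(v)-N(u)\ge(k/L)\sum1/\kappa_j$, where the sum is over the shells met. The right side exceeds $2\Lambda$, so (2.2) gives $N(v)-N(u)\le Cn\rho_1\langle v\rangle$. Hence $\sum1/\kappa_j\le L\ell\rho_1\langle v\rangle$. Since $|R|=\rho_1\cdots\rho_d\langle v\rangle$, the second assertion follows. QED

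**Prop. 3.1** With probability $1-O(n^{-2})$, every box $R$ contains at most $L(1+\ell|R|)$ knots.

**Proof** Let $R$ be a dyadic box with $1/(2\ell)<|R|\le1/\ell$, and let $Y$ count the knots $X_j$, $j<\ell$, in it. Lemma 3.2 gives $bn\sum_j|S_j\cap R|\le L_2$, however many shells $R$ meets. By Lemma 3.1 with $p=\lceil\log n\rceil$,

$$E[Y(Y-1)\cdots(Y-p+1);\ \text{good}]\le L_2^p.$$

Hence $\Pr(Y\ge p+e^4L_2,\ \text{good})\le n^{-4}$. There are at most $L\ell$ such boxes.

Every dyadic box is contained in one of these boxes or is tiled by them. Every box $R$ in the cube is covered by $2^d$ dyadic boxes of volume at most $2^d|R|$. The corner knot adds at most one to the count. QED

For $j<\ell$, call $X_j$ *$\theta$-isolated* if it is the center of a box which contains no other $X_i$ with $i<\ell$, and whose half-sides satisfy

$$r_i\le(X_j)_i,\qquad r_1\cdots r_d=\theta/\ell.$$

The box may have any shape, and the next proof tries many shapes at once.

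**Prop. 3.2** There is $L_3$ such that, for $0<\theta\le1/L_3$ and integers $1\le q\le\lceil\log n\rceil$,

$$\Pr(\text{good},\ X_j\text{ is not }\theta\text{-isolated})\le L\theta\big\{(L_3\theta/j)^{1/q}+L_3\theta\big\}^q. \tag{3.1}$$

**Proof** For $z\in S_j$ put $\epsilon=\theta/(\ell\langle z\rangle)$. By (2.9), $\epsilon\le L_3\theta/j\le1$ if $L_3$ is large. For $t=0,\dots,q$ let $R_t(z)$ be the box with center $z$ and half-sides

$$z_1\epsilon^{t/q},\quad z_2\epsilon^{1-t/q},\quad z_3,\ \dots,\ z_d .$$

The values of $t$ for which a given point lies in $R_t(z)$ form an interval. The intersection of $R_t(z),\dots,R_{t'}(z)$ has volume $2^d(\theta/\ell)\epsilon^{(t'-t)/q}$.

If $X_j$ is not $\theta$-isolated, every $R_t(X_j)$ contains another knot. Choose one in $R_0$ and follow it until it leaves the boxes. Then choose one in the next box, and continue. This divides $\{0,\dots,q\}$ into some number $p$ of intervals. To each interval it assigns a different knot, lying in the intersection of the boxes of that interval.

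There are $\binom q{p-1}$ such divisions. For each of them apply Lemma 3.1 to $X_j$ and the $p$ other knots. Fix the center $z\in S_j$. Each intersection $R$ contains $z$, so it either meets two shells or misses all shells other than $S_j$. Lemma 3.2 therefore gives

$$bn\sum_{i\ne j}|S_i\cap R|\le L_3\theta\,\epsilon^{(t'-t)/q},$$

again if $L_3$ is large. The differences $t'-t$ sum to $q+1-p$. Integration over $z$ contributes $bn|S_j|\le L$. The probability is thus at most

$$L\sum_{p=1}^{q+1}\binom q{p-1}(L_3\theta)^p(L_3\theta/j)^{(q+1-p)/q}.$$

The binomial theorem gives (3.1). QED

**Prop. 3.3** With probability $1-O(n^{-2})$, every $g\in H^1$ which vanishes at the knots satisfies

$$\|g\|_0\le L\ell^{-1}\|g\|_1.$$

**Proof** We begin in the Poisson model. Sums over $j$ run from $1$ to $\ell-1$.

*Step 1.* Suppose that $\eta$ is a good sample of size $n$. We claim that every $g\in H^1$ which vanishes on the faces $z_i=1$, $i\ge2$, satisfies

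$$\|g\|_0^2\le\frac L\ell\sum_j\int g^2d\mu_j+\frac L{\ell^2}\|g\|_1^2. \tag{3.2}$$

Fix a line $y$. Let $t$ be the largest index with $\beta_t\le N(1,y)$, or zero if there is none. Cut the line where $N$ reaches $\alpha_1,\dots,\alpha_t$, obtaining intervals $J_0,\dots,J_t$.

On $J_j$ the function $N$ varies by at most $Lk/\kappa_j$. This follows from (2.10), together with $M_k\le k$ when $j=0$, and with $n-\alpha_{\ell-1}\le Cn\ell^{-1/d}\le Ck/\kappa_{\ell-1}$ when $j=\ell-1$. For $1\le j\le t$, the band $B(\alpha_j,\beta_j)$ cuts out a subinterval $J_j'$ of $J_j$. By (2.4),

$$|J_j|\le\frac L{\ell\kappa_j\langle y\rangle},\qquad\frac{|J_j|}{|J_j'|}\le Lk .$$

Now use

$$\int_{J_j}g^2\le2\frac{|J_j|}{|J_j'|}\int_{J_j'}g^2+2|J_j|^2\int_{J_j}(\partial_1g)^2 .$$

For $j=0$ the first term on the right is omitted, since $g(0,y)=0$. For $1\le j\le t$ the line meets $S_j$, so $\prod_{i\ge2}(1-z_i)\le C\kappa_j$ by (2.9). The same holds for $j=0$, since $\kappa_0=1$.

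Sum over $j$, integrate over $y$, and apply Prop. 2.2. The result is

$$\|g\|_0^2\le\frac L\ell\sum_j\int g^2d\mu_j+\frac L{\ell^2}\int\frac{(\partial_1g)^2}{\prod_{i\ge2}z_i^2(1-z_i)^2}\,dz .$$

Hardy's inequality states that $\int_0^1\phi^2/(t^2(1-t)^2)\,dt\le16\int_0^1(\phi')^2$ when $\phi(0)=\phi(1)=0$. Applying it in $z_2,\dots,z_d$ gives (3.2).

*Step 2.* We replace $\mu_j$ by evaluation at $X_j$. Fix $h>0$ and let

$$\phi(z)=\big(e_\nu(z)(1+h^2\lambda_\nu^2)^{-1/2}\big)_{\lambda_\nu\le n^4}.$$

By (1.5) this vector has dimension at most $n^5$. Since $1+h^2\lambda_\nu^2\ge2h\lambda_\nu$, we have $|\phi|^2\le L_4/h$, with $L_4$ independent of $h$.

Put $Y_j=(h/L_4)\phi(X_j)\phi(X_j)^T$, or zero if $X_j$ does not exist. Write $E_j$ for expectation given $\mathcal G_j$. In the semidefinite order $0\le Y_j\le1$, so $e^{-Y_j}\le1-Y_j/2$ and $\log E_je^{-Y_j}\le-E_jY_j/2$.

For a fixed symmetric matrix $B$ and a random symmetric matrix $Y$, Lieb's theorem gives $E\operatorname{tr}\exp(B+Y)\le\operatorname{tr}\exp(B+\log Ee^Y)$; see [14]. Hence

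$$\operatorname{tr}\exp\sum_{i\le j}\big(\tfrac12E_iY_i-Y_i\big)$$

is a supermartingale with initial value at most $n^5$. With probability at least $1-n^{-3}$, therefore, $\frac12\sum E_jY_j\le\sum Y_j+8\log n$.

Apply this inequality to the vector with entries $g_\nu(1+h^2\lambda_\nu^2)^{1/2}$. By (1.5), the omitted part of $g$ has squared supremum at most $Ln^{-4}\|g\|_1^2$. We obtain, for all $g\in H^1$,

$$\frac1\ell\sum_j\int g^2d\mu_j\le\frac C\ell\sum_jg(X_j)^2+\frac L{\ell h}\big(\|g\|_0^2+h^2\|g\|_1^2\big)+\ell^{-2}\|g\|_1^2,$$

where $L$ is independent of $h$.

Insert this in (3.2). Take $h=L_5/\ell$, with $L_5$ large enough to absorb $\|g\|_0^2$, and condition on having $n$ points. With probability $1-O(n^{-2})$,

$$\|g\|_0^2\le\frac L\ell\sum_jg(X_j)^2+\frac L{\ell^2}\|g\|_1^2 \tag{3.3}$$

for all $g\in H^1$ vanishing on the faces $z_i=1$, $i\ge2$.

*Step 3.* We remove the condition on the faces. Let $g\in H^1$ vanish at the knots, and let $a\ge1$. Define $T_ig$ by replacing $z_i$ with $\max(0,1-a(1-z_i))$. Then

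$$\|T_ig\|_0^2=a^{-1}\|g\|_0^2,\qquad\|T_ig\|_1^2=a\|g\|_1^2.$$

The function $g_0=\prod_{i\ge2}(1-T_i)g$ vanishes on the required faces. The difference $g_1=g-g_0$ satisfies $\|g_1\|_0^2\le Ca^{-1}\|g\|_0^2$ and $\|g_1\|_1^2\le Ca^d\|g\|_1^2$.

At the knots $g_0=-g_1$. Apply (3.3) to $g_0$, and apply Prop. 3.1 and Lemma 1.2 to $g_1$. This gives

$$\|g\|_0^2\le L_6\big(a^{-1}\|g\|_0^2+a^d\ell^{-2}\|g\|_1^2\big),$$

with $L_6$ independent of $a$. Take $a=2L_6$. QED

**Theorem 3.1** Assume (1.1) and (1.2). With probability at least $1-1/(2\log n)$, the following hold.

(a) $\|g-Ig\|_*\le L\ell^{-s}\|g\|_H$ for all $g\in H$.

(b) $\|Iv\|_*^2\le L\ell\sum_jv_j^2$ for all $v\in\mathbb R^\ell$.

(c) $\|Ig\|_*\le L\|g\|_1$ for all $g\in H^1$.

(d) The matrix in (1.3) has condition number at most $L\ell^{2s+2}$.

**Proof** Suppose that the sample is good and that the conclusions of Props. 3.1 and 3.3 hold. This has probability $1-O(n^{-2})$.

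The function $e=g-Ig$ vanishes at the knots, and $\|e\|_H\le\|g\|_H$. Lemma 1.1 and Prop. 3.3 give $\|e\|_1^{s+1}\le L\ell^{-s}\|e\|_1^s\|g\|_H$. This proves (a), and hence

$$\|Ig\|_*\le L\|g\|_*\qquad(g\in H). \tag{3.4}$$

Next suppose that each $X_j$, $j<\ell$, is $\theta_j$-isolated, where $1/n\le\theta_j\le1$. Put $\theta_\ell=1$. We claim that

$$\|Iv\|_*^2\le L\ell\sum_j\theta_j^{-2s-1}v_j^2. \tag{3.5}$$

Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Using the half-sides of the isolating box, put

$$\psi_j(z)=\prod_i\chi\big((z_i-(X_j)_i)/r_i\big).$$

Then $\psi_j\in H$, $\|\psi_j\|_1^2\le C\ell/\theta_j$ and $\|\psi_j\|_H^2\le C(\ell/\theta_j)^{2s+1}$.

No point lies in more than $L$ of these boxes. To see this, divide the boxes into $L$ classes by the dyadic sizes of their sides. Within one class, the centers of the boxes containing a given point lie in a box of volume $C/\ell$, and Prop. 3.1 applies.

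It follows that $u=\sum_{j<\ell}v_j\psi_j$ has $\|u\|_*^2$ bounded by the right side of (3.5), and that $u(X_\ell)^2\le L\sum v_j^2$. By Lemma 2.1 and (2.3), the corner cube of side $c\ell^{-1/d}$ contains no knot but $X_\ell$. It carries a bump $\psi_\ell$ with $\psi_\ell(X_\ell)=1$ and $\|\psi_\ell\|_*^2\le C\ell$. The function $u+(v_\ell-u(X_\ell))\psi_\ell$ interpolates $v$, so (3.4) gives (3.5).

Now take $q=\lceil\log n\rceil$ in (3.1), and let $\theta\le1/(qL_3)$. Since $j^{1/q}\le e$, the right side of (3.1) is at most

$$L\theta j^{-1}(1+e/q)^q\le L\theta/j.$$

Its sum over $j$ is at most $L\theta$. So for a suitable $\theta=1/L$, all the knots are $\theta$-isolated except on a further event of probability $1/(4\log n)$. This proves (b).

For (c), let $g^\circ$ be the part of the series of $g$ with $\lambda_\nu\le\ell$. Then $\|g^\circ\|_*\le C\|g\|_1$ and $\|g-g^\circ\|_0\le\ell^{-1}\|g\|_1$. By Lemma 1.2,

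$$\sum_j(g-g^\circ)(X_j)^2\le L\ell^{-1}\|g\|_1^2.$$

Apply (3.4) to $g^\circ$ and (b) to the values of $g-g^\circ$.

Finally, (b) gives $v^T[K(X_i,X_j)]^{-1}v=\|Iv\|_H^2\le L\ell^{2s+1}|v|^2$. The trace of the matrix is at most $C\ell$. This proves (d). QED

**Remark** Part (d) answers Kuhn's concern about conditioning. For cubic splines the condition number is at most $L\ell^4$ in every fixed dimension.

## Error Bounds for the Order Statistic Estimate

Theorem 3.1(a) controls the error of interpolating $F$. For the sampling error we cannot treat the knots as fixed, because they depend on $F_n$. We therefore split $F_n-F$ in a way that does not refer to the knots. Let $P_n$ be the empirical measure, and put

$$W=\sum_{\lambda_\nu\le\ell}\lambda_\nu^{-1}\Big(\int\tilde e_\nu\,d(P_n-P)\Big)e_\nu .$$

**Lemma 4.1** With probability $1-O(n^{-2})$,

$$\|W\|_*^2\le L\ell/n,\qquad\|F_n-F-W\|_\infty^2\le L/(n\ell).$$

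**Proof** By Hoeffding's inequality and a union bound, all the integrals in $W$ are at most $Ln^{-1/2}$ in absolute value. The first bound follows from (1.5).

We have $(F_n-F-W)(x)=\int\varrho_x\,d(P_n-P)$, where

$$\varrho_x=1_{[0,x]}-\sum_{\lambda_\nu\le\ell}\lambda_\nu^{-1}e_\nu(x)\tilde e_\nu=\sum_{\lambda_\nu>\ell}\lambda_\nu^{-1}e_\nu(x)\tilde e_\nu$$

and the last series converges in $L_2$. By (1.5), $|\varrho_x|\le L$ and $\int\varrho_x^2dP\le L/\ell$. Bernstein's inequality gives the second bound simultaneously on a grid of mesh $n^{-3}$.

For a regular sample, each of $F_n$, $F$ and $W$ changes by at most $L/n$ when $x$ is rounded down to the grid. This extends the bound to the cube. QED

We can now prove the main result.

**Theorem 4.1** Assume (1.1) and (1.2), and let $\hat f$ be given by (1.4). With probability at least $1-1/\log n$,

$$\|\hat f-f\|_{L_2}^2\le L\Big\{\inf_{G\in H}\big(\|f-DG\|_{L_2}^2+\ell^{-2s}\|G\|_H^2\big)+\frac\ell n\Big\}. \tag{4.1}$$

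If also $\|F\|_H\le b$, then on the same event

$$\|\hat f-f\|_{L_2}^2\le L\Big(\ell^{-2s}+\frac\ell n\Big),\qquad\|\hat f-f\|_\infty^2\le L\Big(\ell^{1-2s}+\frac{\ell^2}n\Big). \tag{4.2}$$

For $\ell\asymp n^{1/(2s+1)}$ these bounds are $Ln^{-2s/(2s+1)}$ and $Ln^{-(2s-1)/(2s+1)}$.

**Proof** The values in (1.4) differ from $F_n(X_j)$ by at most $1/n$. By Lemma 4.1,

$$\hat F=IF+IW+Iv,\qquad\max_jv_j^2\le L/(n\ell). \tag{4.3}$$

By (3.4) and Theorem 3.1(b), $\|\hat F-IF\|_*^2\le L\ell/n$. For $G\in H$, write

$$IF-F=I(F-G)+(IG-G)+(G-F).$$

Parts (c) and (a) of Theorem 3.1 now give (4.1).

If $\|F\|_H\le b$, part (a) gives $\|\hat F-F\|_*^2\le L(\ell^{-2s}+\ell/n)$. With Lemma 1.1 this proves (4.2). QED

For cubic splines the integrated bound also holds in expectation, once the estimate is truncated.

**Theorem 4.2** Assume (1.1), (1.2), $s=1$ and $\|F\|_H\le b$. Let $\hat f_+$ be $\hat f$ truncated to the interval $[0,\log n]$. Then

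$$E\|\hat f_+-f\|_{L_2}^2\le L(\ell^{-2}+\ell/n).$$

For $\ell\asymp n^{1/3}$ the right side is $Ln^{-2/3}$.

**Proof** For $q=2$ the right side of (3.1) is at most $L(\theta^2/j+\theta^3)$. Let $\theta_j$ be the largest of the numbers $2^{-i}/L_3\ge1/n$, $i\ge0$, for which $X_j$ is isolated. All the $\theta_j$ exist except with probability $L/n^2$. For each possible value $\theta$,

$$\Pr(\text{good},\ \theta_j=\theta)\le L(\theta^2/j+\theta^3).$$

Use (3.5) in place of Theorem 3.1(b) in (4.3). Truncation does not increase the error, and it bounds the squared error by $L$. Outside an event of probability $L/n^2$ we therefore have a good sample and

$$\|\hat f_+-f\|_{L_2}^2\le L\Big\{\ell^{-2}+\frac\ell n+\sum_{j<\ell}\min\Big(1,\frac1{n\theta_j^3}\Big)\Big\}.$$

There are $O(\log n)$ possible values of $\theta$, and $\theta^2\min(1,1/(n\theta^3))\le n^{-2/3}$. So the $j$th summand contributes at most $L(n^{-2/3}/j+1/n)$ to the expectation. Since $n^{-2/3}\le\ell^{-2}+\ell/n$, the theorem follows. QED

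The uniform bound improves if the knots and the values come from different observations.

**Theorem 4.3** Assume (1.1), (1.2), $\|F\|_H\le b$ and $\ell\le\sqrt n$. Let $F_n'$ be the empirical distribution function of a second, independent sample of size $n$ from $P$, and put $\tilde f=DIF_n'$. With probability at least $1-1/\log n$,

$$\|\tilde f-f\|_\infty^2\le L(\ell^{1-2s}+\ell/n).$$

For $\ell\asymp n^{1/(2s)}$ the right side is $Ln^{-(2s-1)/(2s)}$.

**Proof** Fix knots for which Theorem 3.1 holds. Part (a) and Lemma 1.1 give $\|DIF-f\|_\infty^2\le L\ell^{1-2s}$.

For fixed $x$ write $(DIv)(x)=\sum_jw_jv_j$, and put $\varphi_x=\sum_jw_j1_{[0,X_j]}$. For $g\in H^1$, part (c) and Lemma 1.1 give

$$\Big|\int\varphi_x\,Dg\Big|=|(DIg)(x)|\le L\ell^{1/2}\|Dg\|_{L_2}.$$

Hence $\int\varphi_x^2dP\le L\ell$. In the same way part (b) gives $\sum w_j^2\le L\ell^2$, so that $|\varphi_x|\le L\ell^{3/2}$.

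Now $\tilde f(x)-(DIF)(x)=\int\varphi_x\,d(P_n'-P)$. By Bernstein's inequality, except with probability $2e^{-(\log n)^2}$, its absolute value is at most

$$L\big((\ell/n)^{1/2}+\ell^{3/2}/n\big)\le L(\ell/n)^{1/2}.$$

Part (b) also gives $\|I(F_n'-F)\|_H\le L\ell^{s+1}$. By the Hölder bound in Lemma 1.1, a union bound over a grid of $n^C$ points controls the supremum. QED

**Remark** Let $\mathcal P$ be the class of densities with (1.1) and $\|F\|_H\le b$, where $b$ exceeds the norm of the uniform distribution function. It contains a univariate Sobolev ball of densities that depend on the first coordinate only. The usual univariate lower bounds ([17], Chapter 2) therefore apply. They are $n^{-2s/(2s+1)}$ for the integrated squared error and $n^{-(2s-1)/(2s)}$ for the squared error at a point. Thus the $L_2$ rates in Theorems 4.1 and 4.2, and the uniform rate in Theorem 4.3, are minimax over $\mathcal P$ up to powers of $\log n$.

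## Comparison with Equally Spaced Knots

We finish by showing that a grid cannot attain these minimax rates. Divide the $i$th axis into $\ell_i$ equal parts, and now let $\ell=\ell_1\cdots\ell_d$. A *grid estimate* $\bar f$ is a function of the cell frequencies whose integral over each cell equals the relative frequency of that cell. Kuhn's natural bicubic spline estimate is an example.

**Prop. 5.1** For every such grid and every grid estimate there is $f\in\mathcal P$ for which, with probability at least $1/12$,

$$\|\bar f-f\|_{L_2}^2\ge c\,n^{-2s/(2s+d)}.$$

The same statement holds for $\|\bar f-f\|_\infty^2$, with the bound $c\,n^{-(2s-1)/(2s-1+d)}$.

**Proof** For $f=1$, the Cauchy–Schwarz inequality on each cell shows that $n\|\bar f-f\|_{L_2}^2$ is at least Pearson's statistic. That statistic has mean $\ell-1$ and variance at most $2(\ell-1)$. By the Paley–Zygmund inequality, both squared errors are at least $(\ell-1)/(2n)$ with probability at least $1/12$.

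We may assume $\ell_1\le\ell^{1/d}$. The two densities $1\pm c\,\ell_1^{-s}\sin(2\pi\ell_1z_1)$ belong to $\mathcal P$ and give the cell frequencies the same law. For one of them, the integrated squared error is at least $c\,\ell^{-2s/d}$ with probability at least $1/2$.

For the uniform error use $1\pm c\,\ell_1^{1/2-s}\chi(\ell_1z_1)$, where $\chi\not\equiv0$ is smooth, is supported in $(0,1)$ and has integral zero. This gives the lower bound $c\,\ell^{-(2s-1)/d}$.

In each case take the larger of the two lower bounds and minimize over $\ell$. QED

**Remark** In Kuhn's case, $d=2$ and $s=1$, the squared errors compare as follows. Logarithmic factors are omitted from the upper bounds.

| Knots | Integrated | Uniform |
|---|---|---|
| Equally spaced grid (lower bounds) | $n^{-1/2}$ | $n^{-1/3}$ |
| Order statistics (upper bounds) | $n^{-2/3}$ | $n^{-1/3}$ with one sample, $n^{-1/2}$ with two |

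As $d$ increases the first row deteriorates, while the powers of $n$ in the second row stay the same.

## Appendix

We prove here the two lemmas of the first section.

**Proof of Lemma 1.1** Higher order reflection at the endpoints, followed by a cutoff, extends functions on $[0,1]$ to functions of period three. It does so boundedly in $L_2$ and in the Sobolev norms of orders $1$ and $s+1$. Apply this extension in every variable.

Let $\hat g_\xi$, $\xi\in\mathbb Z^d$, be the Fourier coefficients of the extension, and put $w_\xi=\prod(1+|\xi_i|)$. Then

$$\sum|\hat g_\xi|^2\le C\|g\|_0^2,\qquad\sum w_\xi^2|\hat g_\xi|^2\le C\|g\|_1^2,\qquad\sum w_\xi^{2s+2}|\hat g_\xi|^2\le C\|g\|_H^2 .$$

The middle bound uses the fact that the lower mixed derivatives of $g$ are integrals of $Dg$.

Since $\|g\|_1^2\le C\sum w_\xi^2|\hat g_\xi|^2$, Hölder's inequality gives the first assertion. The second follows from $\|Dg\|_\infty\le C\sum w_\xi|\hat g_\xi|$, the Cauchy–Schwarz inequality and

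$$\sum_\xi\big(1+(w_\xi/\ell)^{2s}\big)^{-1}\le L\ell.$$

The third follows in the same way from $|Dg(x)-Dg(x')|\le C|x-x'|^{1/4}\sum w_\xi^{5/4}|\hat g_\xi|$ and $\sum w_\xi^{-3/2}<\infty$. QED

**Proof of Lemma 1.2** For a vector $a$ of nonnegative integers, let $g_a$ be the part of the sine series of $g$ with $2^{a_i}\le\nu_i<2^{a_i+1}$ for all $i$. Put $|a|=\sum a_i$, so that $\lambda_\nu\asymp2^{|a|}$ in this part.

Partition the cube into boxes $R$ with sides $2^{-a_i}$. In each variable apply

$$\sup_J\phi^2\le2|J|^{-1}\int_J\phi^2+2|J|\int_J(\phi')^2.$$

By orthogonality, differentiating $g_a$ in the $i$th variable multiplies its $L_2$ norm by at most $C2^{a_i}$, and likewise for its mixed derivatives. Hence $\sum_R\sup_Rg_a^2\le C2^{|a|}\|g_a\|_0^2$.

Each $R$ contains at most $L(1+\ell2^{-|a|})$ knots, so

$$\frac1\ell\sum_jg_a(X_j)^2\le L\big(1+2^{|a|}/\ell\big)\|g_a\|_0^2 .$$

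The series of $g$ converges uniformly by (1.5). The triangle and Cauchy–Schwarz inequalities now give

$$\frac1\ell\sum_jg(X_j)^2\le L\Big(\sum_a\frac{1+2^{|a|}/\ell}{1+4^{|a|}/\ell^2}\Big)\sum_a\big(1+4^{|a|}/\ell^2\big)\|g_a\|_0^2 .$$

The first sum on the right is at most $L$. The second is at most $C(\|g\|_0^2+\ell^{-2}\|g\|_1^2)$. QED
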